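# Change-Point Localization in the Presence of a Low-Rank Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

In low-rank regression with change-points, the regimes themselves have low rank, and not only their differences. We ask whether this helps to date a change. For multivariate regression with $n$ observations, dimensions of order $m$ and signals at the scale of the spectral threshold, we determine the minimax localization error as a function of the whole matrix sequence. The sequence splits into irreducible blocks, each of which is either visible or hidden. Split the jump $\Delta$ accordingly on both sides. The error is then of order
$$\Big\{1+n\|\Delta_{++}\|_F^2+\frac{n^2}{m}\big(\|\Delta_{+-}\|_F^2+\|\Delta_{-+}\|_F^2\big)^2\Big\}^{-1},$$
and a single polynomial-time procedure attains it. A baseline can therefore lower the smallest locatable energy $n\|\Delta\|_F^2$ from order $m$ to order $\sqrt m$ or to order one. With several change-points, we characterize those that can be located. A regime that is not adjacent to a change-point can decide the answer.

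**Keywords:** change-point localization, low-rank regression, minimax rate, spiked matrix models, phase transition

## 1. Introduction

Shi, Wang and Zou (2024) study low-rank regression matrices that change at unknown times. Their running example is the multivariate regression
$$y_i=\Theta(t_i)^\top x_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\Theta(t)\in\mathbb R^{m_1\times m_2}$ is a step function whose values have rank at most $r$. We take $t_i=i/n$ and $m_1\asymp m_2$, and write $m=\sqrt{m_1m_2}$.

The *energy* of a jump $\Delta$ is $\mathcal E=n\|\Delta\|_F^2$. Their estimator stacks the baseline matrix on top of the jump and penalizes the nuclear norm of the stack. Its localization bound has order $rm/\mathcal E$ (their Corollary 9 and Proposition 22), which is uninformative when $\mathcal E=O(m)$.

The stacked penalty ties the jump to the baseline, but the bound shows no benefit from this. It is natural to ask whether there is one. *Can the matrices that surround a change make it easier to locate, and by exactly how much?*

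Three examples show what can happen. In each, the design and noise are standard Gaussian and $\Theta(t)=\sqrt{m/n}\,UA(t)V^\top$, where $U$ and $V$ are unknown and have two orthonormal columns. The claims are verified in Appendix A.

**Example 1 (Three jumps with the same spectrum).** Let $A(t)=\lambda e_1e_1^\top$ before the change, and let the jump have energy $\mathcal E=o(m)$. Suppose $\lambda>1$. The minimax errors for jumps along $e_1e_1^\top$, $e_1e_2^\top$ and $e_2e_2^\top$ have orders $1\wedge\mathcal E^{-1}$, $1\wedge m\mathcal E^{-2}$ and $1$, respectively. If $0\le\lambda<1$, all three have order $1$.

**Example 2 (A change with no spectral outlier).** Let $A(t)$ change from $\lambda I_2$ to $\lambda O$ near $t=1/2$, where $O$ is a rotation by a right angle and $1<\lambda^2<\sqrt2$. The change can be located with error $O_P(1/m)$, the rate available when both matrices are known. Yet for $m_1=m_2$, the two segment estimates, their linear combinations and their stacks are all below the spectral threshold. If the same jump $D=\lambda(O-I_2)$ leads from $-D/2$ to $D/2$, no estimator is consistent.

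**Example 3 (A later regime decides).** Fix $0<\beta<1$. Let $A(t)$ take the values
$$\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}2&0\\0&\beta\end{pmatrix},\qquad\begin{pmatrix}2&\eta\\0&\beta\end{pmatrix},$$
with changes at $\tau_1<\tau_2$. No estimator based on the observations up to $\tau_2$ is consistent for $\tau_1$. For every fixed $\eta\ne0$, the full sample locates $\tau_1$ with error $O_P(1/m)$.

### 1.1 Our contributions

On the theoretical side, Theorem 6 gives matching upper and lower bounds for the localization error on top of any fixed, noncritical, piecewise constant baseline. It covers jumps of energy proportional to $m$ and arbitrary jump sequences of energy $o(m)$. Theorem 8 identifies the locatable change-points when there are several.

On the methodological side, we learn row and column subspaces from the entire time range and then scan a projection of bounded dimension. Example 3 shows that a global step is necessary, since windows confined to the two adjacent regimes can miss a change that is locatable at the oracle rate.

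### 1.2 Related literature

The closest change-point results state their signal conditions through the jump. Besides Shi et al. (2024), Enikeeva, Klopp and Rousselot (2023) give upper bounds and worst-case lower bounds for low-rank autoregressions. There the critical energy is linear in the dimension, up to rank and logarithmic factors. The rate $1/\mathcal E$ is the classical one for a scalar mean (see Verzelen et al., 2023). The rate $m/\mathcal E^2$ appears for dense changes of an $m$-dimensional mean in Wang and Shao (2023). Projecting on a direction learned from another part of the sample follows Wang and Samworth (2018). We know of no earlier result that determines how a low-rank baseline improves the minimax localization rate.

The spectral threshold for one matrix is due to Baik, Ben Arous and Péché (2005) and, for rectangular additive models, Benaych-Georges and Nadakuditi (2012). Several matrices with shared factors form the matrix tensor product model of Reeves (2020). For that model, Rossetti and Reeves (2023) express the weak recovery conditions of approximate message passing through an operator of the type in (3) below. Li (2025), Du, Hu and Lepsveridze (2026), and Yang, Sen and Lu (2026) attain sharp thresholds for correlated spikes.

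We take the threshold quantity, and the idea of a linearized message passing matrix, from this literature. Lemma 2 is the version we need, with deterministic factors, unknown coefficients and all supercritical blocks treated together. Weak recovery alone does not give the rate. The term $m/\mathcal E^2$ comes from directions whose overlap with any estimate tends to zero, and the order of that overlap must be bounded from both sides.

### 1.3 Structure of the paper

Section 2 presents the procedure and the minimax rate for one change-point. Section 3 treats multiple change-points, and Section 4 concludes. The proofs are in the appendices.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *frame* is a matrix with orthonormal columns. For matrices, $o_P(1)$ refers to the operator norm. "With high probability" means with probability tending to one. Positive constants $c,C$ do not depend on $n$, the frames or the location of the target change-point.

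## 2. Localization of one change-point

### 2.1 Subspace propagation scheme

#### 2.1.1 Model and reparameterization

A step function with $K$ jumps and values of rank at most $r$ can be written as
$$\Theta(t)=\sqrt{m/n}\;UA_n(t)V^\top, \tag{2}$$
where $U\in\mathbb R^{m_1\times k}$ and $V\in\mathbb R^{m_2\times k}$ are frames and $k=r(K+1)$. We call the $k\times k$ matrix $A_n(t)$ the *core*. Zero rows and columns are allowed, so $k$ is only an upper bound.

**Assumption 1 (Design and scaling).** The vectors $x_i\sim N(0,I_{m_1})$ and $\epsilon_i\sim N(0,I_{m_2})$ are all independent. The integer $k$ is fixed, $m\to\infty$, $n/m\to\infty$ and $m_1\asymp m_2$.

**Assumption 2 (Large or small break).** We have $A_n(t)=A^\circ(t)+D_n\mathbf 1\{t>\tau\}$, where $A^\circ$ is a fixed step function. The target $\tau$ lies in a compact interval $\mathbb T\subset(0,1)$ of positive length that contains no jump of $A^\circ$. Either $D_n=D$ is fixed (a large break), or $D_n\to D=0$ (a small break).

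A constant $A^\circ$ gives the single change-point model. We write $A(t)=A^\circ(t)+D\mathbf 1\{t>\tau\}$ for the limiting core and $\Delta=\sqrt{m/n}\,UD_nV^\top$ for the jump. We also put $\gamma_1=m_1/m$ and $\gamma_2=m_2/m$, so that $\gamma_1\gamma_2=1$.

#### 2.1.2 Visible and hidden blocks

A pair $(\mathcal U,\mathcal V)$ of subspaces of $\mathbb R^k$ is *reducing* if $A(t)\mathcal V\subset\mathcal U$ and $A(t)^\top\mathcal U\subset\mathcal V$ for all $t$. The pair of orthogonal complements is then also reducing. Hence $(\mathbb R^k,\mathbb R^k)$ is an orthogonal sum of minimal nonzero reducing pairs $(\mathcal U_b,\mathcal V_b)$. One member of a pair may be $\{0\}$.

Fix such a decomposition and bases adapted to it, so that $A(t)=\bigoplus_bA^b(t)$. The *strength* of block $b$ is
$$\theta_b=\Big\|\int_0^1A^b(t)\otimes A^b(t)\,dt\Big\|_{\rm op}. \tag{3}$$
This is the square of Pisier's (1996) operator Hilbert space norm. We call the block *visible* if $\theta_b>1$ and *hidden* if $\theta_b<1$. For a constant core, the nonzero blocks are singular pairs and their strengths are the squared singular values.

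**Assumption 3 (No critical block).** For every $\tau\in\mathbb T$ and every $b$, we have $\theta_b\ne1$.

The blocks do not depend on $\tau\in\mathbb T$, and their strengths are continuous in $\tau$. The classification is therefore constant on $\mathbb T$.

Let $U=(U_+,U_-)$ and $V=(V_+,V_-)$ separate the visible columns from the hidden ones. Split each $k\times k$ matrix into four corners in the same way, and define
$$d_n=\|(D_n)_{++}\|,\qquad a_n^2=\|(D_n)_{+-}\|^2+\|(D_n)_{-+}\|^2,\qquad \mathcal I_n=m(d_n^2+a_n^4).$$
With $\Delta_{+-}=U_+^\top\Delta V_-$ and so on, this reads
$$\mathcal I_n=n\|\Delta_{++}\|^2+\frac{n^2}{m}\big(\|\Delta_{+-}\|^2+\|\Delta_{-+}\|^2\big)^2 .$$

#### 2.1.3 The estimator

Fix an integer $J>2k+2$ and a number $\delta>0$. Put observation $i$ in fold $l\in\{1,\dots,2k+1\}$ if $i\equiv l\pmod J$, in the *scanning fold* if $i\equiv0\pmod J$, and in fold $0$ otherwise. Let $I_{lj}$ be the part of fold $l$ with $t_i\in((j-1)/J,j/J]$, and set
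$$Y_{lj}=(m|I_{lj}|)^{-1/2}\sum_{i\in I_{lj}}x_iy_i^\top,\qquad j=1,\dots,J.$$

For a tuple $B=(B_1,\dots,B_J)$ of $k\times k$ matrices, let $H_B$ be the symmetric operator on pairs $(L,R)\in\mathbb R^{m_1\times k}\times\mathbb R^{m_2\times k}$ with quadratic form
$$2\sum_j\langle Y_{0j},LB_jR^\top\rangle-\|L\|^2-\|R\|^2-\gamma_2\sum_j\|LB_j\|^2-\gamma_1\sum_j\|RB_j^\top\|^2. \tag{4}$$

**Algorithm 1.**

*Stage I (Seeds).* For every $B$ with entries in $\delta\mathbb Z\cap[-1,1]$, compute the eigenvectors $(L,R)$ of $H_B$ with eigenvalue above $\delta$. Let $\mathcal L_0$ be the span of the columns of all these $L$, and $\mathcal R_0$ the span of the columns of all these $R$.

*Stage II (Propagation).* For $l=1,\dots,2k+1$, set
$$\mathcal L_l=\mathcal L_{l-1}+\sum_jY_{lj}\mathcal R_{l-1},\qquad \mathcal R_l=\mathcal R_{l-1}+\sum_jY_{lj}^\top\mathcal L_{l-1}.$$
Let $P_l,Q_l$ be the orthogonal projections on $\mathcal L_l,\mathcal R_l$. Put $\widehat P=P_{2k+1}$ and $\widehat Q=Q_{2k+1}$.

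*Stage III (Scan).* On the scanning fold, set $z_i=\widehat Px_iy_i^\top\widehat Q$. Let $g=\lfloor n/J^2\rfloor$ and $w=gJ/n$. For grid points $t\in(J/n)\mathbb Z\cap[w,1-w]$, compute
$$W(t)=\sum_{t<t_i\le t+w}z_i-\sum_{t-w<t_i\le t}z_i .$$
Return a maximizer $\widehat\tau$ of $\|W(t)\|$ among the grid points within $J/n$ of $\mathbb T$.

For fixed $k,J,\delta$ the running time is polynomial in $n$, although the grid in Stage I makes the constant very large.

**Remark 1.** Put $\Theta_j=LB_jR^\top$. The penalty in (4) is a factorized upper bound for
$$2\sqrt{\gamma_1}\,\|(\Theta_1,\dots,\Theta_J)\|_*+2\sqrt{\gamma_2}\,\|(\Theta_1^\top,\dots,\Theta_J^\top)\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. Stage I thus stacks the regimes both vertically, as Shi et al. (2024) do, and horizontally.

### 2.2 Theoretical analysis

#### 2.2.1 Preview

We show that the learned subspaces capture a fixed fraction of every visible direction. Their overlap with the hidden directions is at most of order $a_n+m^{-1/4}$. These two facts imply that the projected jump has energy at least of order $\mathcal I_n$. The bound for the hidden directions is information-theoretic, and it also yields the minimax lower bound.

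Assumptions 1–3 hold throughout this section. Statements about Algorithm 1 hold for every sufficiently large fixed $J$ and then every sufficiently small fixed $\delta$. These requirements depend only on $A^\circ$, $D$, $\mathbb T$ and the bounds on $m_1/m_2$.

#### 2.2.2 What can be learned about the frames

**Lemma 2 (Visible blocks).** With high probability, all $P_l$ and $Q_l$ have rank at most $C$, and
$$U_+^\top P_{2k}U_+\succeq cI,\qquad V_+^\top Q_{2k}V_+\succeq cI.$$

For the hidden blocks we use a prior. Fix $U_+$ and $V_+$, and draw $U_-$ and $V_-$ independently and uniformly among the frames orthogonal to them. For two pairs of hidden frames, put
$$F=U_-^\top U_-',\qquad G=V_-^\top V_-',\qquad \Omega=m_1\|F\|^2+m_2\|G\|^2 .$$
For $\mathcal S\subset\{1,\dots,n\}$, let $[\,\cdot\,]_{\mathcal S}$ denote the average over two independent draws from the posterior given the observations in $\mathcal S$.

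**Lemma 3 (Hidden blocks).** There is $c_0>0$ such that, for all large $n$, all $\tau\in\mathbb T$ and all $\mathcal S$,
$$\mathbb E\log\big[e^{c_0\Omega}\big]_{\mathcal S}\le C(1+ma_n^4).$$
The expectation is over the prior and the data.

**Corollary 4.** For deterministic $U,V$ and each $l$,
$$\|P_lU_-\|+\|Q_lV_-\|=O_P(a_n+m^{-1/4}).$$

**Lemma 5 (Projected jump).** Suppose that $\mathcal I_n\to\infty$, and that $a_n^2/(d_n+a_n^2)$ either tends to zero or is bounded away from zero. Then $n\|\widehat P\Delta\widehat Q\|^2\ge c\,\mathcal I_n$ with high probability.

#### 2.2.3 The minimax rate

**Theorem 6 (Localization on a low-rank baseline).**

(i) The estimator of Algorithm 1 satisfies
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\tau\in\mathbb T,\,U,\,V}\mathbb P\Big(|\widehat\tau-\tau|>\frac{M}{1+\mathcal I_n}\Big)=0 .$$

(ii) There is $c>0$ such that, for all large $n$,
$$\inf_{\widetilde\tau}\ \sup_{\tau\in\mathbb T,\,U,\,V}\mathbb P\Big(|\widetilde\tau-\tau|\ge\frac{c}{1+\mathcal I_n}\Big)\ge\frac14 .$$
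This holds even if the estimator is given $A^\circ$, $D_n$, $U_+$ and $V_+$.

Consistent localization is thus possible exactly when $\mathcal I_n\to\infty$. Table 1 lists the three pure cases.

**Table 1:** Localization of a jump with energy $\mathcal E$ under Assumptions 1–3.

| Position of the jump | Consistency | Minimax error |
|---|---|---|
| Visible on both sides | iff $\mathcal E\to\infty$ | $1\wedge1/\mathcal E$ |
| Visible on one side | iff $\mathcal E/\sqrt m\to\infty$ | $1\wedge m/\mathcal E^2$ |
| Hidden on both sides | never | $1$ |

The last row disappears when the baseline is visible and the change does not raise its rank.

**Corollary 7 (Changes that do not raise the rank).** Let $A^\circ$ be constant of rank $r$, with all its nonzero singular values above $1$. If $D_n\to0$ and $\operatorname{rank}(A^\circ+D_n)\le r$, then $|\widehat\tau-\tau|=O_P(m/\mathcal E^2)$, whatever the direction of the jump.

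## 3. Extension to multiple change-points

Let the core $A(t)$ be fixed, with change-points $\tau_1<\dots<\tau_K$ in $(0,1)$. Call $\tau_s$ *visible* if some visible block changes at $\tau_s$.

We modify the last step of Algorithm 1. Let $\widehat{\mathcal T}$ consist of the grid points $t$ that satisfy $\|W(t)\|>\sqrt n\,m^{1/4}$ and are the leftmost maximizer of $\|W\|$ on $[t-2w,t+2w]$. The number of changes and their approximate positions are not supplied.

**Theorem 8.** Suppose that Assumption 1 holds and no block has strength $1$. Take $J$ sufficiently large and then $\delta$ sufficiently small.

(i) With high probability, $\widehat{\mathcal T}$ consists of exactly one point $\widehat\tau_s$ for each visible change-point. Moreover $|\widehat\tau_s-\tau_s|=O_P(1/m)$, and this rate is minimax.

(ii) If $\tau_s$ is not visible, no estimator of it is consistent uniformly over $U$, $V$ and small displacements of $\tau_s$.

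For fixed noncritical cores, then, each change-point is either located at the oracle rate or cannot be located consistently.

## 4. Conclusion

At the spectral scale, the difficulty of dating a change depends on the position of the jump relative to the visible blocks of the whole sequence. The singular values of the jump do not determine it.

Our results assume bounded rank and isotropic Gaussian design and noise. They exclude blocks of strength exactly one and allow one vanishing jump at a time. With several vanishing jumps, one may partly reveal the hidden directions of another, and we have not determined the resulting rates.

## Appendix A. Key results

We take $J$ so large that all segments are longer than $6/J$, for every $\tau\in\mathbb T$. Asymptotic statements are proved along an arbitrary sequence of parameters $(\tau,U,V)$, which makes them uniform.

**Lemma 9 (Scan).** Condition on folds $0,\dots,2k+1$, and suppose that $\widehat P$ and $\widehat Q$ have rank at most $C$. Then $\max_t\|W(t)-\mathbb EW(t)\|=O_P(\sqrt n)$.

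Let $\mu=\widehat P\Delta\widehat Q$, and let $\tau^\circ$ be the last grid point not exceeding $\tau$. Let $\widehat t$ maximize $\|W\|$ over a set of grid points that contains $\tau^\circ$ and whose windows contain no change other than $\tau$. If $n\|\mu\|^2\to\infty$, then
$$|\widehat t-\tau|=O_P\big(1/(n\|\mu\|^2)\big).$$
Both bounds are uniform in the projections.

**Proof.** The $z_i$ are independent with means $\widehat P\Theta(t_i)\widehat Q$, and $\mathbb E\|z_i\|^2=\mathbb E\|\widehat Px_i\|^2\|\widehat Qy_i\|^2\le C$. Doob's inequality gives the first claim.

If $t$ is $u$ grid steps from $\tau^\circ$, then $\mathbb EW(t)=(g-u)_+\mu$. Since $\sqrt n=o(g\|\mu\|)$, the maximizer is $\widehat u=o_P(g)$ steps from $\tau^\circ$. Hence
$$W(\widehat t)+W(\tau^\circ)=2g\{\mu+o_P(\|\mu\|)\},\qquad W(\widehat t)-W(\tau^\circ)=-\widehat u\mu+\nu(\widehat t),$$
where $\nu(t)$ is the centered version of $W(t)-W(\tau^\circ)$. These two matrices have a nonnegative inner product. Therefore $\|\nu(\widehat t)\|\ge\widehat u\|\mu\|/2$ with high probability.

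On each side of $\tau^\circ$, $\nu(t)$ is a fixed linear combination of three centered partial sums of length $u$. Apply Doob's inequality on the ranges $2^ju_0\le u<2^{j+1}u_0$ and sum over $j\ge0$. The probability that $\|\nu(t)\|\ge u\|\mu\|/2$ for some $u\ge u_0$ is at most $C/(u_0\|\mu\|^2)$. Thus $\widehat u=O_P(\|\mu\|^{-2})$. Finally, $|\widehat t-\tau|\le(\widehat u+1)J/n$ and $\|\mu\|\to0$. ∎

**Lemma 10 (Two likelihood ratios).** Let $(U,V)$ and $(U',V')$ have the same visible columns. Let $E$ be a $k\times k$ matrix with
$$\|E\|\le C,\qquad\|E_{++}\|\le d,\qquad\|E_{+-}\|^2+\|E_{-+}\|^2\le a^2 .$$
Add $\sqrt{m/n}\,UEV^\top$ or $\sqrt{m/n}\,U'EV'^\top$ to a fixed reference regression matrix. Let $\Lambda,\Lambda'$ be the resulting likelihood ratios for one observation. For large $n$, under the reference law,
$$\log\mathbb E\Lambda\Lambda'\le\frac mn\Big\{\langle F,E_{--}GE_{--}^\top\rangle+d^2+a^2(\|F\|+\|G\|)\Big\}+C\frac{m^2}{n^2}\big(d^4+a^4+\|G\|^2\big).$$

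**Proof.** Integrating out the noise gives $\mathbb E\Lambda\Lambda'=\mathbb E\exp(x^\top Mx)$, where
$$M=\frac mn\,UE\operatorname{diag}(I,G)E^\top U'^\top .$$
For large $n$ we have $\|M\|_{\rm op}\le1/4$, so
$$\log\mathbb E\exp(x^\top Mx)=-\tfrac12\log\det(I-M-M^\top)\le\operatorname{tr}M+2\|M\|^2 .$$
Since $U^\top U'=\operatorname{diag}(I,F)$,
$$\frac nm\operatorname{tr}M=\|E_{++}\|^2+\operatorname{tr}(E_{+-}GE_{+-}^\top)+\langle F,E_{-+}E_{-+}^\top\rangle+\langle F,E_{--}GE_{--}^\top\rangle .$$
Also $\|M\|\le C(m/n)(d^2+a^2+\|G\|)$. These bounds give the claim. ∎

### Proof of Theorem 6

**Part (i).** If the claim failed, $(1+\mathcal I_n)|\widehat\tau-\tau|$ would exceed a divergent sequence with probability bounded below, along some subsequence of sample sizes and parameters. This forces $\mathcal I_n\to\infty$. Pass to a further subsequence on which $a_n^2/(d_n+a_n^2)$ converges. Lemmas 2, 5 and 9 then give $|\widehat\tau-\tau|=O_P(1/\mathcal I_n)$, a contradiction.

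**Part (ii).** Let $\varepsilon=c_1/(1+\mathcal I_n)$ with $c_1$ small. Choose $\tau$ and $\tau'=\tau+\varepsilon$ in $\mathbb T$. Let $\overline{\mathbb P}_\tau$ and $\overline{\mathbb P}_{\tau'}$ be the laws of the data under the prior of Section 2.2.2.

Let $\mathcal W=\{i:\tau<t_i\le\tau'\}$, and let $\mathcal S$ be its complement. Since $\mathcal I_n\le Cm=o(n)$, we have $|\mathcal W|\le2n\varepsilon$ for large $n$. The joint law of the frames and the observations in $\mathcal S$ is the same under both hypotheses.

Define a third law $\mathbb M$. It gives the observations in $\mathcal S$ this common marginal law. Independently, it generates those in $\mathcal W$ from the regression matrix $\sqrt{m/n}\,U_+A^\circ(\tau)_{++}V_+^\top$.

Under either hypothesis, the core on $\mathcal W$ differs from this reference by a matrix to which Lemma 10 applies with $d=d_n$ and $a=a_n$. The sum of its bound over $\mathcal W$ is at most $C\varepsilon(\mathcal I_n+\Omega)$.

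Condition on the observations in $\mathcal S$. The conditional likelihood ratio with respect to $\mathbb M$ is a posterior average, so its second moment is at most $[e^{C\varepsilon(\mathcal I_n+\Omega)}]_{\mathcal S}$. A Kullback–Leibler divergence is at most the logarithm of this second moment. If $C\varepsilon\le c_0$, Jensen's inequality and Lemma 3 give, for $\sigma\in\{\tau,\tau'\}$,
$$\mathrm{KL}(\overline{\mathbb P}_\sigma\,\|\,\mathbb M)\le C\varepsilon\mathcal I_n+\frac{C\varepsilon}{c_0}\,\mathbb E\log\big[e^{c_0\Omega}\big]_{\mathcal S}\le C'\varepsilon(1+\mathcal I_n)=C'c_1 .$$
For small $c_1$, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\overline{\mathbb P}_\tau,\overline{\mathbb P}_{\tau'})\le1/2$. Every estimator therefore has error at least $\varepsilon/2$ with probability at least $1/4$ under one of the two mixtures. ∎

### Proof of Corollary 7

Here $A^\circ_{++}$ is an invertible $r\times r$ matrix, and the other corners of $A^\circ$ vanish. The rank condition makes the Schur complement zero:
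$$(D_n)_{--}=(D_n)_{-+}\{A^\circ_{++}+(D_n)_{++}\}^{-1}(D_n)_{+-}.$$
Hence $\|D_n\|^2\le C(d_n^2+a_n^2)$. Since $d_n\to0$, we get $\mathcal I_n\ge cm\|D_n\|^4=c\,\mathcal E^2/m$. Theorem 6(i) applies. ∎

### Proof of Theorem 8

Each $\tau_s$ can be the target in Assumption 2, with a large break and with $\mathbb T$ a small neighborhood of it. The jump is block diagonal, so $a_n=0$. Thus $\mathcal I_n\asymp m$ if $\tau_s$ is visible, and $\mathcal I_n=0$ otherwise. Theorem 6(ii) gives both lower bounds.

Let $\mu_s$ be the projected jump at $\tau_s$. At a visible change, Lemma 5 gives $\|\mu_s\|\ge c\sqrt{m/n}$ with high probability. At any other change, Corollary 4 gives
$$\|\mu_s\|\le C\sqrt{m/n}\,\|\widehat PU_-\|\,\|\widehat QV_-\|=O_P(n^{-1/2}).$$

By Lemma 9, $\|W(t)\|=O_P(\sqrt n)$ uniformly over grid points at distance at least $w$ from all visible $\tau_s^\circ$. At each visible $\tau_s^\circ$, it is at least $c\sqrt{nm}$ with high probability. The points above the threshold therefore form one cluster around each visible change. The clusters have diameter below $2w$ and are more than $2w$ apart. Exactly one point, a maximizer, is selected from each, and Lemma 9 gives its rate. ∎

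### Verification of the examples

In Example 1 the limiting core is constant, and its only nonzero block has strength $\lambda^2$. For $\lambda>1$ the three jumps have $\mathcal I_n=\mathcal E$, $\mathcal E^2/m$ and $0$. For $\lambda<1$ no block is visible.

In Example 2 a reducing pair has $\mathcal U=\mathcal V$, and this subspace is invariant under $O$. So there is one block, of strength
$$\lambda^2\|\tau I+(1-\tau)O\otimes O\|_{\rm op}=\lambda^2>1 .$$
The core $\pm D/2$ instead has two blocks of strength $\lambda^2/2<1$.

For the spectral claim, take $\tau=1/2$ and normalize the segment estimates like the $Y_{lj}$. Their cores are $\lambda I_2/\sqrt2$ and $\lambda O/\sqrt2$. A combination with a unit coefficient vector has squared singular values $\lambda^2/2$, below the threshold $1$. A stack has squared singular values $\lambda^2$, below the threshold $\sqrt2$ for aspect ratio two (Benaych-Georges and Nadakuditi, 2012).

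In Example 3 with $\eta=0$, the block that changes at $\tau_1$ has strength at most $\beta^2<1$. The law of the observations up to $\tau_2$ does not depend on $\eta$, which proves the first claim. For $\eta\ne0$, the first two matrices force $\mathcal U=\mathcal V$ to be a coordinate subspace, and the third excludes both axes. There is then one block, of strength at least $4$.

## Appendix B. Technical details

We first record a finite version of the Fock space description of independent Gaussian matrices. Its proof uses the conditioning technique of Bolthausen (2014).

Let $Z_1,\dots,Z_J\in\mathbb R^{m_1\times m_2}$ have independent $N(0,1/m)$ entries. Call vectors in $\mathbb R^{m_1}$ *left* and vectors in $\mathbb R^{m_2}$ *right*. Build a forest of vectors whose roots are the columns of $U$ and $V$. Each vertex $e$ has children $e^{(1)},\dots,e^{(J)}$ on the opposite side, defined by
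$$\begin{aligned}Z_je&=\sqrt{\gamma_1}\,e^{(j)}+\sqrt{\gamma_2}\,\mathrm{par}_j(e)&&(e\text{ right}),\\ Z_j^\top e&=\sqrt{\gamma_2}\,e^{(j)}+\sqrt{\gamma_1}\,\mathrm{par}_j(e)&&(e\text{ left}).\end{aligned} \tag{5}$$
Here $\mathrm{par}_j(e)$ is the parent of $e$ if $e$ is a $j$th child, and zero otherwise.

**Lemma 11.** On each side, the Gram matrix of the vertices up to any fixed depth is $I+o_P(1)$.

**Proof.** Generate the children in breadth-first order, and argue by induction. Suppose that the next product to be revealed is $Z_je$ with $e$ right. The other case is symmetric.

Let $\Pi_1,\Pi_2$ project on the spans of the left and right vertices preceding $e$. So far we have observed $Z_j$ only through $\Pi_1Z_j$ and $Z_j\Pi_2$. Conditionally, $(I-\Pi_1)Z_j(I-\Pi_2)$ is distributed as the same compression of a fresh copy of $Z_j$.

By induction, $\Pi_2e=o_P(1)$. For a left vertex $f$ preceding $e$, (5) gives
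$$\langle f,Z_je\rangle=\langle Z_j^\top f,e\rangle=\sqrt{\gamma_2}\,\mathbf 1\{e=f^{(j)}\}+o_P(1).$$
Thus $\Pi_1Z_je=\sqrt{\gamma_2}\,\mathrm{par}_j(e)+o_P(1)$, and
$$\sqrt{\gamma_1}\,e^{(j)}=(I-\Pi_1)Z_j(I-\Pi_2)e+o_P(1).$$
The leading term is conditionally an isotropic Gaussian vector on a subspace of bounded codimension. Its squared norm is $\gamma_1+o_P(1)$, and its inner products with the existing vertices are $o_P(1)$. ∎

### Proof of Lemma 2

**Step 1: Gaussian approximation and rank bounds.** Let $\bar A_j$ be the average of $A(t)$ over bin $j$. The folds have limiting proportions $\pi_0=1-(2k+2)/J$ and $\pi_l=1/J$ for $l\ge1$.

Let $X$ and $\mathsf E$ be the design and noise matrices on $I_{lj}$. The matrix $Z_{lj}=m^{-1/2}(X^\top X)^{-1/2}X^\top\mathsf E$ has independent $N(0,1/m)$ entries. The noise part of $Y_{lj}$ is $(X^\top X/|I_{lj}|)^{1/2}Z_{lj}$. Over any deterministic index set, $\sum_i(x_ix_i^\top-I)=O_P(\sqrt{nm})=o_P(n)$. It follows that
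$$Y_{lj}=\sqrt{\pi_l/J}\;U\bar A_jV^\top+Z_{lj}+o_P(1). \tag{6}$$

Write $\Gamma_j=\sqrt{\pi_0/J}\,\bar A_j$ and $Z_j=Z_{0j}$. Then $H_B=S_B+N_B-I-K_B+o_P(1)$, where
$$\begin{aligned}N_B(L,R)&=\Big(\sum_jZ_jRB_j^\top,\ \sum_jZ_j^\top LB_j\Big),\\ K_B(L,R)&=\Big(\gamma_2L\sum_jB_jB_j^\top,\ \gamma_1R\sum_jB_j^\top B_j\Big),\end{aligned}$$
and $S_B$ is $N_B$ with $U\Gamma_jV^\top$ in place of $Z_j$.

Direct computation gives $\mathbb EN_B^2=K_B$. The linear map $(Z_j)\mapsto N_B$ is bounded for the Frobenius norms, so the covariance matrix of the entries of $N_B$ has norm $O(1/m)$. Proposition 13 yields
$$H_B\preceq S_B+o_P(1)I. \tag{7}$$
The operator $S_B$ has rank at most $2k^2$. So, with high probability, each of the finitely many $H_B$ has at most $2k^2$ eigenvalues above $\delta$. This proves the rank bounds.

**Step 2: A test vector for each visible block.** Fix a visible block $b$. Let $\Gamma_j^b$ be $\Gamma_j$ with all other blocks set to zero, and put
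$$\vartheta=\Big\|\sum_j\Gamma_j^b\otimes\Gamma_j^b\Big\|_{\rm op}=\theta_b+O(1/J).$$
For large $J$ we have $\vartheta\ge1+c$, uniformly on $\mathbb T$. Choose $k\times k$ matrices $\xi,\zeta$ of norm one, with columns in $\mathcal U_b,\mathcal V_b$ respectively, such that $\sum_j\langle\xi,\Gamma_j^b\zeta\Gamma_j^{b\top}\rangle=\vartheta$.

Set $B_j=\vartheta^{-3/4}\Gamma_j^b$. Then $\|\sum_jB_j\otimes B_j\|_{\rm op}=\vartheta^{-1/2}<1$. In particular, the entries of $B$ lie in $[-1,1]$.

Define $\phi_p=(L_p,R_p)$ by $\phi_{-1}=0$, $\phi_0=(U\xi,V\zeta)$ and
$$L_{p+1}=\sqrt{\gamma_1}\sum_jR_p^{(j)}B_j^\top,\qquad R_{p+1}=\sqrt{\gamma_2}\sum_jL_p^{(j)}B_j .$$
The columns of $L_p$ and $R_p$ are deterministic combinations of vertices of depth $p$. The superscript $(j)$ replaces each vertex by its $j$th child. By (5),
$$N_B\phi_p=\phi_{p+1}+K_B\phi_{p-1}. \tag{8}$$

By Lemma 11, different depths are asymptotically orthogonal, and
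$$\begin{aligned}L_{p+1}^\top L_{p+1}&=\gamma_1\sum_jB_jR_p^\top R_pB_j^\top+o_P(1),\\ R_{p+1}^\top R_{p+1}&=\gamma_2\sum_jB_j^\top L_p^\top L_pB_j+o_P(1).\end{aligned}$$
Since $\gamma_1\gamma_2=1$, we obtain $\|\phi_p\|^2\le C\vartheta^{-p/2}+o_P(1)$.

Let $\phi=\sum_{p=0}^T\phi_p$. Summing (8) gives
$$(N_B-I-K_B)\phi=\phi_{T+1}-\phi_0-K_B\phi_T .$$
Only the roots contribute to the signal term, so $\langle\phi,S_B\phi\rangle=2\vartheta^{1/4}+o_P(1)$. Hence
$$\langle\phi,H_B\phi\rangle\ge2\vartheta^{1/4}-2-C\vartheta^{-T/2}-o_P(1).$$
Fix $T$ large. With high probability, this quantity is at least some $\kappa>0$ and $\|\phi\|\le C$.

With high probability, $B\mapsto H_B$ is Lipschitz on the cube with a constant independent of $\delta$. Replace $B$ by a nearest grid point, keeping $\phi$. For small $\delta$,
$$\langle\phi,(H_B-\delta I)\phi\rangle\ge\kappa/2. \tag{9}$$

**Step 3: A seed in block $b$.** Let $\psi=(L^b,R^b)=(H_B-\delta I)_+\phi$, where the subscript denotes the positive part of the operator. The columns of $L^b$ and $R^b$ lie in $\mathcal L_0$ and $\mathcal R_0$. By (9), $\langle\phi,\psi\rangle\ge\kappa/2$, so $c\le\|\psi\|\le C$. By (7),
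$$\delta\|\psi\|^2\le\langle\psi,H_B\psi\rangle\le C\big(\|U^\top L^b\|^2+\|V^\top R^b\|^2\big)+o_P(1). \tag{10}$$

We claim that the rows of $U^\top L^b$ and $V^\top R^b$ outside block $b$ are $o_P(1)$. Let $\mathcal K_p$ be the space of pairs whose columns are spanned by the vertices of depth at most $p$ rooted in block $b$. By (5), $N_B$ and $K_B$ map $\mathcal K_p$ into $\mathcal K_{p+1}$. By Lemma 11 and the block structure of $\Gamma_j$, the operator $S_B$ maps the unit ball of $\mathcal K_p$ to within $o_P(1)$ of $\mathcal K_0$.

Thus, for a fixed polynomial $f$, the vector $f(H_B)\phi$ is within $o_P(1)$ of some fixed $\mathcal K_p$. By Lemma 11, the columns of its two components are asymptotically orthogonal to the roots of the other blocks. Since $\|H_B\|_{\rm op}\le C$ with high probability, uniform polynomial approximation of $(x-\delta)_+$ proves the claim.

**Step 4: Propagation through the block.** Put $X_0=\sum_bL^bL^{b\top}$ and $X_0'=\sum_bR^bR^{b\top}$, summing over the visible blocks. Define
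$$X_l=X_{l-1}+\sum_jY_{lj}X_{l-1}'Y_{lj}^\top,\qquad X_l'=X_{l-1}'+\sum_jY_{lj}^\top X_{l-1}Y_{lj}.$$
These matrices are positive semidefinite, with ranges in $\mathcal L_l$ and $\mathcal R_l$. With high probability their traces are bounded, so $X_l\preceq CP_l$ and $X_l'\preceq CQ_l$.

The matrix $Z_{lj}$ is independent of the earlier folds. The conditional mean of $\|U^\top Z_{lj}(X_{l-1}')^{1/2}\|^2$ is therefore $k\operatorname{tr}(X_{l-1}')/m$, and likewise on the other side. By (6), the pair $(U^\top X_lU,V^\top X_l'V)$ evolves, up to $o_P(1)$, by the map
$$\Psi(\Sigma,\Sigma')=\Big(\Sigma+J^{-2}\sum_j\bar A_j\Sigma'\bar A_j^\top,\ \ \Sigma'+J^{-2}\sum_j\bar A_j^\top\Sigma\bar A_j\Big).$$
By Step 3, the initial pair is, up to $o_P(1)$, a sum of positive semidefinite pairs, one supported on each visible block. By (10), each has total trace in $[c,C]$.

Consider one of them. Each application of $\Psi$ replaces its pair of ranges $(\mathcal U,\mathcal V)$ by
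$$\Big(\mathcal U+\sum_j\bar A_j\mathcal V,\ \ \mathcal V+\sum_j\bar A_j^\top\mathcal U\Big).$$
Every segment contains a full bin, so the $\bar A_j$ span the same space as the values of $A$. The total dimension therefore increases until the pair is reducing. After $2k$ steps it equals $(\mathcal U_b,\mathcal V_b)$, by minimality.

The resulting matrices are positive definite on the block. By compactness, their smallest eigenvalues there are bounded below, uniformly over the initial pair and $\tau\in\mathbb T$. Summing over $b$ and using $X_{2k}\preceq CP_{2k}$ and $X_{2k}'\preceq CQ_{2k}$ completes the proof. ∎

### Proof of Lemma 3

Let $\mathbb Q$ be the law of the observations in $\mathcal S$ when only the $++$ corner of $A_n(t)$ is kept. It does not depend on the hidden frames. Let $\Lambda$ be the likelihood ratio with respect to $\mathbb Q$ for given hidden frames, and let $\overline\Lambda$ be its prior average.

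By Proposition 12 and Assumption 3, there is $\theta_0<1$ such that, for large $n$ and all $\tau$ and $\mathcal S$,
$$\Big\|\frac1n\sum_{i\in\mathcal S}A_n(t_i)_{--}\otimes A_n(t_i)_{--}\Big\|_{\rm op}\le\theta_0 .$$
Sum Lemma 10 over $\mathcal S$, with $d=0$ and $a=a_n$. This gives
$$\log\mathbb E_{\mathbb Q}\Lambda\Lambda'\le\theta_0m\|F\|\|G\|+ma_n^2(\|F\|+\|G\|)+C\frac mn\big(ma_n^4+m\|G\|^2\big).$$
Fix $\theta_1\in(\theta_0,1)$. We use $m\|F\|\|G\|\le\Omega/2$ in the first term, Young's inequality in the second, and $m/n\to0$ in the third. For large $n$,
$$\log\mathbb E_{\mathbb Q}\Lambda\Lambda'\le\theta_1\Omega/2+Cma_n^4 .$$

Let $c_0=(1-\theta_1)/4$ and $f=e^{c_0\Omega}$. The quantity $\mathbb E\log\overline\Lambda$ is a Kullback–Leibler divergence, hence nonnegative. Jensen's inequality and Bayes' formula now give
$$\begin{aligned}\mathbb E\log[f]_{\mathcal S}&\le\mathbb E\log\big(\overline\Lambda\,[f]_{\mathcal S}\big)\le\log\mathbb E_{\mathbb Q}\big(\overline\Lambda^2[f]_{\mathcal S}\big)\\&=\log\mathbb E_{\rm prior}\big(f\,\mathbb E_{\mathbb Q}\Lambda\Lambda'\big)\le Cma_n^4+\log\mathbb E_{\rm prior}\,e^{(1+\theta_1)\Omega/4}.\end{aligned}$$
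For two independent prior draws, $F$ and $G$ are independent corners of Haar orthogonal matrices of sizes $m_1-O(1)$ and $m_2-O(1)$. Since $(1+\theta_1)/4<1/2$, Proposition 14 bounds the last term. ∎

### Proof of Corollary 4

Algorithm 1 is equivariant under orthogonal transformations of the $x_i$ and of the $y_i$. The law of $(\operatorname{rank}P_l,\|P_lU_-\|)$ therefore does not depend on $(U,V)$, and we may compute it under the prior.

Let $\mathcal S=\{1,\dots,n\}$, and let $\Pi$ be the posterior mean of $U_-U_-^\top$. Then $\|\Pi\|^2=[\|F\|^2]_{\mathcal S}$. Lemma 3 and Jensen's inequality give $\mathbb E\|\Pi\|^2\le C(m^{-1}+a_n^4)$. Hence
$$\mathbb E\big(\|P_lU_-\|^2;\ \operatorname{rank}P_l\le C\big)=\mathbb E\big(\langle P_l,\Pi\rangle;\ \operatorname{rank}P_l\le C\big)\le C'(m^{-1/2}+a_n^2).$$
Lemma 2 and Markov's inequality give the bound for $P_l$. The argument for $Q_l$ is the same. ∎

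### Proof of Lemma 5

Write $P=P_{2k}$, $Q=Q_{2k}$, $\widetilde\Delta=UD_nV^\top$ and $s_n=d_n+a_n^2$. Since $\mathcal I_n\asymp ms_n^2$, we must show that $\|\widehat P\widetilde\Delta\widehat Q\|\ge cs_n$ with high probability. We know that $m^{-1/2}=o(s_n)$. Let $h=\|PU_-\|+\|QV_-\|$.

**Case I: $a_n^2=o(s_n)$.** Corollary 4 gives $h^2=o_P(s_n)$. The subspaces are nested, so Lemma 2 gives
$$\|\widehat P\widetilde\Delta\widehat Q\|\ge\|P\widetilde\Delta Q\|\ge cd_n-2a_nh-Ch^2=cs_n-o_P(s_n).$$

**Case II: $a_n^2\ge cs_n$.** A large break has $a_n=0$, so here $D_n\to0$. Corollary 4 gives $h=O_P(a_n)$. By Lemma 2,
$$\|P\widetilde\Delta\|\ge\|P\widetilde\Delta V_-\|\ge c\|(D_n)_{+-}\|-h\|D_n\|=c\|(D_n)_{+-}\|-o_P(a_n).$$
The same argument applies to $\widetilde\Delta Q$. Thus, with high probability,
$$\|P\widetilde\Delta\|^2+\|\widetilde\Delta Q\|^2\ge ca_n^2. \tag{11}$$

Choose bins $j$ and $j'$ contained in the segments just before and just after $\tau$. With $l=2k+1$, put
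$$\Xi=\sqrt{n/|I_{lj'}|}\;Y_{lj'}-\sqrt{n/|I_{lj}|}\;Y_{lj}.$$
This matrix is independent of $(P,Q)$ and has mean $\widetilde\Delta$. For every deterministic $M$,
$$\operatorname{Var}(x_i^\top My_i)\le2\|M\Theta(t_i)^\top\|^2+\|M\|^2,$$
so $\operatorname{Var}\langle\Xi,M\rangle\le C\|M\|^2/m$. Therefore
$$\langle P\Xi,\widetilde\Delta\rangle=\|P\widetilde\Delta\|^2+O_P\big(\|P\widetilde\Delta\|/\sqrt m\big)\ge\tfrac12\|P\widetilde\Delta\|^2-O_P(1/m).$$

The last propagation step ensures that $P\Xi=\widehat P(P\Xi)\widehat Q$. By (6) and the rank bound, $\|P\Xi\|\le C$ with high probability. The Cauchy–Schwarz inequality now gives
$$\|\widehat P\widetilde\Delta\widehat Q\|\ge c\|P\widetilde\Delta\|^2-O_P(1/m).$$
Using $\Xi Q$ gives the same bound with $\widetilde\Delta Q$ in place of $P\widetilde\Delta$. Together with (11), these bounds prove the claim. ∎

## Appendix C. Several useful facts

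The first fact is Haagerup's Cauchy–Schwarz inequality (see Pisier, 1996). Write $\theta(A)=\|\int A\otimes A\|_{\rm op}$, where the integral is with respect to any finite measure.

**Proposition 12.** For bounded matrix functions $A$ and $B$,
$$\Big\|\int A\otimes B\Big\|_{\rm op}\le\theta(A)^{1/2}\theta(B)^{1/2}.$$
Consequently $\theta(\bigoplus_bA^b)=\max_b\theta(A^b)$, and restricting the domain cannot increase $\theta$.

**Proof.** Let $\|X\|=\|Y\|=1$. By the singular value decomposition, write $X=X_1X_2^\top$ and $Y=Y_1Y_2^\top$ with $\|X_iX_i^\top\|=\|Y_iY_i^\top\|=1$. Then
$$\int\langle X,AYB^\top\rangle=\int\langle X_1^\top AY_1,X_2^\top BY_2\rangle .$$
Apply the Cauchy–Schwarz inequality, and note that
$$\int\|X_1^\top AY_1\|^2=\int\langle X_1X_1^\top,AY_1Y_1^\top A^\top\rangle\le\theta(A).$$
The same bound holds for $B$. For a direct sum, $\int A\otimes A$ splits into the operators $\int A^b\otimes A^{b'}$. For a restriction to $\mathcal S$, take $B=A\mathbf 1_{\mathcal S}$. ∎

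**Proposition 13.** Let $N$ be a centered symmetric Gaussian matrix of size $O(m)$. Suppose that $\|\mathbb EN^2\|_{\rm op}=O(1)$ and that the covariance matrix of its entries has norm $O(1/m)$. Then $N\preceq I+\mathbb EN^2+o_P(1)I$.

**Proof.** Write $N=\sum_ig_iM_i$ with independent standard normal $g_i$ and symmetric $M_i$. Let $X=N-\mathbb EN^2$ and
$$X_{\rm free}=\sum_iM_i\otimes s_i-\mathbb EN^2\otimes1,$$
where the $s_i$ form a free semicircular family.

Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023) gives the following. With probability at least $1-e^{-u^2}$, the spectrum of $X$ lies within $C\{(v\sigma)^{1/2}(\log m)^{3/4}+vu\}$ of that of $X_{\rm free}$. Here $v^2$ is the norm of the covariance matrix and $\sigma^2=\|\mathbb EN^2\|_{\rm op}$. This distance tends to zero for $u=\log m$.

Realize $s_i=\ell_i+\ell_i^*$ by creation operators, which satisfy $\sum_i\ell_i\ell_i^*\preceq1$. Expanding
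$$\sum_i(M_i\otimes1-I\otimes\ell_i)(M_i\otimes1-I\otimes\ell_i)^*\succeq0$$
gives $X_{\rm free}\preceq I$, a special case of the bound of Lehner (1999). ∎

**Proposition 14.** Let $F$ be a $p\times p$ corner of a Haar orthogonal matrix of size $q$, with $p$ fixed. For every $\theta<1$, $\mathbb E\exp(\theta q\|F\|^2/2)$ stays bounded as $q\to\infty$.

**Proof.** For $q\ge2p$, $F$ has density $c_q\det(I-F^\top F)^{(q-2p-1)/2}$ on $\{\|F\|_{\rm op}<1\}$ (Eaton, 1989, Chapter 7). The determinant factor is bounded below on $\{\|F\|\le q^{-1/2}\}$, so $c_q\le Cq^{p^2/2}$. Since $\det(I-F^\top F)\le e^{-\|F\|^2}$, a Gaussian integral finishes the proof. ∎
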